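# RIGIDITY OF THE TEST CLASSES IN MULTIVARIATE BERRY–ESSEEN THEOREMS

Claude

*Autonomous unpublished manuscript*

Multivariate Berry–Esseen theorems obtained by Stein's method are often stated for an abstract class of test functions which is closed under affine maps and under local suprema and infima. It is shown that such a class can contain very few sets besides the convex ones. The interior of any set in the class is convex, or has a convex complement, or has only components which are cylinders over plane sets. No regularity of the boundary is assumed. In dimension at least two, a compact set belongs to such a class only if it is convex. In contrast, every Lipschitz function of compact support belongs to one, and the exact cost of smoothing a nonconvex compact set is found.

*AMS subject classifications.* 60F05, 52A20.

*Key words and phrases.* Berry–Esseen theorem, Stein's method, test functions, convex sets, Minkowski addition, cylinder theorem.

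**1. Introduction.** Let $\Phi$ be the standard normal law on $\mathbb R^k$. For a bounded function $f$, let $f_\delta^+(x)$ and $f_\delta^-(x)$ be the supremum and the infimum of $f$ on the closed ball of radius $\delta$ about $x$. Bolthausen and Götze (1993), following Götze (1991), measure the error of the normal approximation on a class $\mathscr A$ of bounded measurable functions. They require that, for some constant $\gamma$ and all $f\in\mathscr A$,

(a1) $f_\delta^+,f_\delta^-\in\mathscr A$ for every $\delta>0$;

(a2) $f\circ M\in\mathscr A$ for every affine $M:\mathbb R^k\to\mathbb R^k$;

(a3) $\int(f_\varepsilon^+-f_\varepsilon^-)\,d\Phi\le\gamma\varepsilon$ for every $\varepsilon>0$.

Their example is the class of indicators of convex sets. We ask what else such a class can contain.

Call $f$ *admissible* if it belongs to some class satisfying (a1)–(a3). Let $\gamma(f)$ be the infimum of the corresponding constants, with $\gamma(f)=\infty$ if there is no such class. A set is admissible if its indicator is. Call $W\subset\mathbb R^k$ *planar* if $W+L=W$ for a linear subspace $L$ of dimension $k-2$. Thus membership in a planar set depends on two linear coordinates only.

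THEOREM 1. *Let $k\ge3$ and let $U$ be the interior of an admissible subset of $\mathbb R^k$. Then $U$ is convex, or the complement of $U$ is convex, or every connected component of $U$ is planar.*

REMARK. The third alternative does occur. We shall see that $\{x_2\le P(x_1)\}$ is admissible for every polynomial $P$, whereas $\{x_3\le x_1^3+x_2^3\}$ is not, by the theorem. Different components may also require different subspaces $L$.

For bounded sets the rigidity begins in the plane, and it has a sharp quantitative form. Write $F^\eta$ for the closed $\eta$-neighborhood of $F$.

THEOREM 2. *Let $k\ge2$.*

(i) *A bounded admissible set has a convex closure and a convex interior. In particular, a compact set is admissible if and only if it is convex.*

(ii) *If $F$ is compact and not convex, there are $c_1,c_2>0$, depending on $F$, such that*

$$\frac{c_1}{\eta}\le\inf\{\gamma(f):1_F\le f\le1_{F^\eta}\}\le\frac{c_2}{\eta},\qquad 0<\eta\le1.$$

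The same hypotheses are used by Rinott and Rotar (1996) for local dependence and by Reinert and Röllin (2009) for exchangeable pairs. Our results show what this generality amounts to for sets. Let $A$ be admissible. Suppose that $A$ is bounded and $k\ge2$, or that the interiors of $A$ and $A^c$ each have a nonplanar component. By (a3), $\Phi(\partial A)=0$. Enclosing $A$ between its interior and its closure, we get for every random vector $T$

$$|P(T\in A)-\Phi(A)|\le\sup_{C\text{ convex}}|P(T\in C)-\Phi(C)|.$$

Many ordinary acceptance regions lie in no class of this kind. Examples are spherical shells, unions of two disjoint balls and the sublevel sets of indefinite quadratic forms (see Lemma 4). Smoothing does not restore the usual rate: by Theorem 2(ii), an estimate of the form $\eta+\gamma(f)n^{-1/2}$ for a nonconvex compact set is at best of order $n^{-1/4}$.

The restriction comes from the hypotheses and not from the central limit theorem. For sums of independent vectors there are bounds for arbitrary Borel sets; see Sweeting (1977) and Bhattacharya and Ranga Rao (1986). Raič (2019) accommodates some nonconvex sets in Stein's method by weakening the invariance assumptions, and our theorems do not apply to his setting. Chen and Shao (2007) gave a counterexample to the bound of Bolthausen and Götze for nonlinear statistics, but nothing below depends on that bound.

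We know of no earlier study of admissibility. The nearest results are geometric. By Sacksteder (1960) and Hartman and Nirenberg (1959), a smooth complete connected hypersurface without saddle points bounds a convex set or is a cylinder over a plane curve. These theorems suggested the form of Theorem 1 and the idea of following rulings. They cannot be applied here, since our sets are arbitrary. We use instead the method of touching by smooth functions from the theory of viscosity solutions [Crandall, Ishii and Lions (1992)].

Section 2 turns (a1)–(a3) into rules for operating on closed sets and derives the basic obstructions. Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 constructs nonconvex admissible sets and functions. We do not obtain a complete list of the unbounded admissible sets in the plane, or of the admissible functions.

**2. Preliminary lemmas.** In Sections 2–4 we fix $k\ge2$ and a class $\mathscr A$ satisfying (a1)–(a3). Condition (a2) is needed there only for invertible $M$. We may enlarge $\mathscr A$ by the constants $0,1$ and the functions $1-f$, $f\in\mathscr A$. Open balls are written $B(x,r)$ and open segments $(p,q)$.

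For compact convex $K=-K$, let $f_K^\pm(x)$ be the supremum and infimum of $f$ on $x+K$. If $E$ is the image of the closed unit ball under an invertible linear map $M$, then $f_E^\pm=(f\circ M)_1^\pm\circ M^{-1}\in\mathscr A$.

For compact $P,Q$ write $P\,|\,Q$ if some $f\in\mathscr A$ is at least $1$ on a neighborhood of $P$ and at most $0$ on a neighborhood of $Q$. This relation is symmetric and affinely invariant.

LEMMA 1. (i) *If $K$ is a centered ball of any dimension, in particular a centered segment, then $P\,|\,(Q+K)$ if and only if $(P+K)\,|\,Q$.*

(ii) *If $x_0,\dots,x_m$ lie in this order on a line and $\{x_i:i\text{ even}\}\,|\,\{x_i:i\text{ odd}\}$, then $m\le3\gamma$.*

PROOF. (i) If $f$ realizes the first relation, then $f_E^+$ realizes the second, provided the nondegenerate ellipsoid $E\supset K$ is close enough to $K$. The converse follows by symmetry.

(ii) Choose coordinates $(s,y)\in\mathbb R\times\mathbb R^{k-1}$ with $x_i=(s_i,0)$ and $0<s_0<\dots<s_m<1$. Let $f$ realize the relation and put $f_\theta(s,y)=f(s,\theta y)$, $\theta>0$. For a small fixed $\varepsilon$ and almost all $y$ with $|y|\le\varepsilon/\theta$,

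$$\Big|\int_{s_{i-1}}^{s_i}\big(f_\theta(s+\varepsilon,y)-f_\theta(s-\varepsilon,y)\big)\,ds\Big|\ge2\varepsilon .$$

The normal density exceeds $1/6$ on $[0,1]$. Apply (a3) to $f_\theta$ and let $\theta\to0$ to get $\gamma\varepsilon\ge m\varepsilon/3$. □

Let $F,F'$ be closed subsets of an affine subspace $\Pi$. Write $F\prec F'$ (in $\Pi$) if $P\,|\,Q$ for all compact $P\subset F$ and $Q\subset\Pi\setminus F'$. Call $F$ *tame* if $F\prec F$. Let $F^*$ be the closure of $\Pi\setminus F$.

The *dilation* of $F$ by $K$ is $F+K$, and the *erosion* is $F\ominus K=\{x:x+K\subset F\}$. Limits of closed sets are taken in the sense of Kuratowski, so that every sequence has a convergent subsequence [Matheron (1975), Chapter 1].

LEMMA 2. (i) *If $1_F\le f\le1_{F'}$ for some $f\in\mathscr A$, then $F\prec F'$ in $\mathbb R^k$. If $1_A\in\mathscr A$, then $\bar A$ is tame.*

(ii) *The relation $\prec$ is preserved by affine bijections and by intersection with an affine subspace of $\Pi$.*

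(iii) *It is preserved when both sets are dilated, or both eroded, by a finite sum of segments and balls parallel to $\Pi$.*

(iv) *It is preserved under limits.*

(v) *If $F$ is tame, so is $F^*$.*

PROOF. For (i) use $f_\eta^+$ or $(1_A)_\eta^+$ with small $\eta$. Part (ii) is immediate. In the remaining parts, complements and neighborhoods are taken in $\Pi$.

(iii) It suffices to treat one centered ball $K$. A compact subset of $F+K$ lies in $P+K$ for a compact $P\subset F$. If a compact $Q$ misses $F'+K$, then $Q+K$ misses $F'$. Hence $P\,|\,(Q+K)$, and Lemma 1(i) gives $(P+K)\,|\,Q$. For erosions, let $P\subset F\ominus K$ be compact. A compact subset of $(F'\ominus K)^c=F'^c+K$ lies in $Q+K$ for a compact $Q\subset F'^c$. Now $(P+K)\,|\,Q$, so $P\,|\,(Q+K)$.

(iv) Let $F_j\prec F_j'$ converge to $F,F'$, and let $P\subset F$ and $Q\subset F'^c$ be compact. For small $\eta$ and large $j$, the set $P$ lies in $F_j^\eta$ and $Q$ misses $(F_j')^\eta$. Apply (iii).

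(v) Let $P\subset F^*$ and $Q\subset(F^*)^c$ be compact. Choose $\eta$ with $Q^\eta\subset F$, and a finite $P_1\subset F^c$ with $P\subset P_1^\eta$. Then $P_1\,|\,Q^\eta$, so $P_1^\eta\,|\,Q$. □

All our obstructions come from the next lemma. It uses a second dimension to copy one gap in a linear set many times.

LEMMA 3. *Let $F\prec F'$ in $\mathbb R^2$, where both sets lie on the first axis, which we identify with $\mathbb R$. Suppose that $\pm1\in F$ and that $F'$ misses $[-1+\delta,1-\delta]$, where $0<\delta\le1$. Then $3\gamma\ge1/\delta$. In particular, a tame subset of the plane which lies on a line is an interval.*

PROOF. Let $D=\{(s,t):|s|/\delta+|t|\le1\}$, which is a sum of two segments. Let $S$ be the segment from $-(\delta,1)$ to $(\delta,1)$. For every closed subset $G$ of the first axis,

$$(G+D)\ominus S=(G-\delta)\cap(G+\delta).\tag{2.1}$$

Indeed, $G+D=\{(s,t):\operatorname{dist}(s,G)\le\delta(1-|t|)\}$. If this set contains both endpoints of $(s,t)+S$, then $t=0$ and $s\pm\delta\in G$. Conversely, if $s\pm\delta\in G$, it contains $(s+\lambda\delta,\lambda)$ for all $|\lambda|\le1$.

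Dilate $F$ and $F'$ by $[-1+\delta,1-\delta]$. The first set now contains $\{\delta\le|s|\le2-\delta\}$, and the second misses $0$. Apply the operation (2.1) to both sets $m=\lfloor1/\delta\rfloor$ times. A point $s$ survives exactly when $s+j\delta$ was present for $j=-m,-m+2,\dots,m$. Among the points $i\delta$, $|i|\le m$, those with $i-m$ odd therefore lie in the first set, and those with $i-m$ even lie outside the second. Lemma 1(ii) gives $3\gamma\ge2m\ge1/\delta$. □

LEMMA 4. *Let $F\subset\mathbb R^2$ be tame. Suppose that, near the origin, $F$ contains a double cone $\{|t|\ge c|s|\}$. Then the origin is not in the closure of both $\{s>0\}\setminus F$ and $\{s<0\}\setminus F$.*

PROOF. Suppose that it is. After scaling the axes, $F$ contains $\{|t|\ge|s|\}\cap[-1,1]^2$. Take points $a_\pm\notin F$ with $|a_\pm|<1/4$, one on each side of the second axis. For small $\eta$ the tame set $G=(F+[-\eta,\eta]e_1)^*$ contains $a_\pm$. In the square $R=[-1/2,1/2]^2$ it lies in $\{|s|\ge|t|+\eta\}$. So $G\cap R$ splits into nonempty compact sets $G_-$ and $G_+$, to the left and right of the axis.

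Support functions are differentiable almost everywhere. Hence almost every linear functional $\xi$ has a unique maximum point $p$ on $G_-$ and a unique minimum point $q$ on $G_+$. If $\xi$ is close to the functional $s$, then $\xi(p)<0<\xi(q)$ and $p,q$ are interior to $R$. The strip $\xi(p)\le\xi\le\xi(q)$ meets $G\cap R$ only at $p$ and $q$. In suitable new affine coordinates we thus have

$$G\cap[-1,1]^2=\{(-1,0),(1,0)\}.$$

Dilate $G$ by $[-1+\sigma,1-\sigma]e_1$, apply $(s,t)\mapsto(s/\sigma,t)$, and take a subsequential limit as $\sigma\to0$. In the strip $|t|<1$ the limit equals $\{(s,0):|s|\ge1\}$. Stretch the second coordinate and pass to the limit again. We find that $\{(s,0):|s|\ge1\}$ is tame, contrary to Lemma 3. □

The sublevel sets of an indefinite quadratic form have plane sections whose rescalings converge to a double cone. By Lemma 4 they are not admissible.

For the rest of this section $F\subset\mathbb R^k$ is tame. A *barrier* at $p\in F$ is a smooth function $\varphi$, defined near $p$, such that $\nabla\varphi(p)\ne0$ and $\varphi|_F$ has a local maximum at $p$. Subscripts denote directional derivatives. The next lemma links the curvatures at two points which see each other, however far apart they are.

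LEMMA 5. *Let $\varphi,\psi$ be barriers at $p,q$, and put $v=q-p$. Assume that*

$$(p,q)\cap F=\varnothing,\qquad\varphi_v(p)>0>\psi_v(q).\tag{2.2}$$

*Let $\tau$ be orthogonal to $\nabla\varphi(p)$ and $\nabla\psi(q)$. If these gradients are linearly independent, or if $\psi_{\tau\tau}(q)\ge0$, then $\varphi_{\tau\tau}(p)\le0$.*

PROOF. Suppose that $\varphi_{\tau\tau}(p)>0$. Under either assumption there is a vector $w$ such that

$$a=\varphi_w(p)>0,\qquad b=-\psi_w(q)>0,\qquad \frac{\varphi_{\tau\tau}(p)}a+\frac{\psi_{\tau\tau}(q)}b>0.\tag{2.3}$$

The two quotients depend only on the oriented level surfaces through $p$ and $q$. We may therefore take $\varphi,\psi$ to be the signed distances from these surfaces.

For small $\rho>0$ replace $F,p,q,\varphi,\psi$ by

$$F^\rho,\quad p+\rho\nabla\varphi(p),\quad q+\rho\nabla\psi(q),\quad\varphi-\rho,\quad\psi-\rho .$$

The new functions are nonpositive on $F^\rho$ in neighborhoods of the old points, and these neighborhoods do not depend on $\rho$. Inside them the functions are positive on the new open segment. Outside them that segment stays away from $F$. Hence (2.2) and (2.3) persist. In addition, $F$ now contains balls through $p$ and $q$ with outer normals $\nabla\varphi(p)$ and $\nabla\psi(q)$.

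Put $G=F+[0,v]$. Let $y=z+\lambda v$ be close to $q$, with $z\in F$ and $0\le\lambda\le1$. By (2.2), $\lambda$ is close to $0$ or to $1$. In the first case $\psi(y)\le\psi(z)\le0$. In the second $\varphi(y-v)\le\varphi(z)\le0$. Thus, near $q$,

$$G\subset\{\psi\le0\}\cup\{\varphi(\cdot-v)\le0\}.\tag{2.4}$$

Consider the section of $G$ by the plane $q+s\tau+tw$. Because of the two balls, it contains $\{|t|\ge|s|\}$ near the origin. Choose $\kappa$ with $-\varphi_{\tau\tau}(p)/a<\kappa<\psi_{\tau\tau}(q)/b$. By Taylor's formula, both functions in (2.4) are positive at $t=\kappa s^2/2$ for small $s\ne0$. This contradicts Lemma 4. □

A unit vector $\nu$ is a *normal* at $p\in F$ if some ball $B(p+\rho\nu,\rho)$ misses $F$. The normals are exactly the normalized gradients of barriers. The region visible from $p$ is the open set

$$V(p,\nu)=\{y:\nu\cdot(y-p)>0,\ (p,y]\cap F=\varnothing\}.$$

Write $y=p+h(\nu+\xi)$ with $h>0$ and $\xi\in\nu^\perp$, and define

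$$g(\xi)=\sup\{1/h:p+h(\nu+\xi)\in F\},\qquad\sup\varnothing=0.$$

The function $g$ is locally bounded and upper semicontinuous. The supremum is attained when it is positive, and $V(p,\nu)=\{1/h>g(\xi)\}$.

Suppose that $\theta+\chi\circ g$ has a local maximum at $\xi_0$, where $\theta,\chi$ are smooth, $\chi'>0$ and $g(\xi_0)>0$. Put

$$q=p+\frac{\nu+\xi_0}{g(\xi_0)},\qquad\psi(y)=\theta(\xi)+\chi(1/h).\tag{2.5}$$

Near $q$ we have $\{\psi>\psi(q)\}\subset V(p,\nu)$. So $\psi$ is a barrier at $q$, and (2.2) holds with any barrier at $p$ whose normal is $\nu$. For $\tau\perp\nu$,

$$\psi_\tau(q)=g(\xi_0)\theta_\tau(\xi_0),\qquad\psi_{\tau\tau}(q)=g(\xi_0)^2\theta_{\tau\tau}(\xi_0).\tag{2.6}$$

LEMMA 6. *Every component of a section of $V(p,\nu)$ by a hyperplane parallel to $\nu^\perp$ is convex.*

PROOF. Such a section is an affine image of $\{g<c\}$ for some $c>0$. Suppose that a component is not convex. Lemma A1(iii) of the Appendix gives a quadratic $\theta$ with a strict local maximum $\theta(z)=0$ on $\{g\ge c\}$. Moreover $\nabla\theta(z)\ne0$, and $\theta_{\tau\tau}>0$ for some $\tau\in\nu^\perp$ orthogonal to $\nabla\theta(z)$.

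Let $\chi_j(t)=-j^{-1}e^{-j(t-c)}$, and let $\xi_j$ maximize $\theta+\chi_j\circ g$ on a small closed ball about $z$. The maximum is at least $-1/j$. Hence $\liminf g(\xi_j)\ge c$ and $\liminf\theta(\xi_j)\ge0$, which force $\xi_j\to z$.

For large $j$, form the barrier (2.5) at $\xi_j$. By (2.6), its gradient is independent of $\nu$, and it has a positive second derivative in a direction orthogonal to both. This contradicts Lemma 5 with the roles of $p$ and $q$ exchanged. □

**3. Proof of Theorem 1.** By Lemma 2(i), $F=U^c$ is tame. We prove the assertion for the complement $U$ of an arbitrary tame set $F$, assuming that both are nonempty. We often use that an open or closed convex set containing a translate of a subspace $L$ is $L$-invariant.

The argument runs as follows. The level surfaces of the distance from $F$ have no saddle points. Where they bend convexly without supporting the whole set, Lemma 5 forces a complete ruling of dimension $k-2$. One such ruling propagates through its component of $U$. A component without such points is convex or has a convex complement.

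Let $d$ be the distance from $F$, and $d_0\le d$ the distance from the closed convex hull $C$ of $F$. Call $x\in U$ *regular* if $d$ has a second order Taylor expansion at $x$. Almost every point of $U$ is regular (see the Appendix). At such a point, write $\nu(x)$ for the gradient, $H(x)$ for the Hessian and $p(x)$ for the nearest point of $F$.

LEMMA 7. *At every regular point, $H(x)\ge0$ or $H(x)\le0$.*

Call a regular point *ruled* if $H(x)\ge0$, $H(x)\ne0$ and $d(x)>d_0(x)$. For such a point let $L(x)=\nu(x)^\perp\cap\ker H(x)$.

LEMMA 8. *Let $x$ be ruled, and put $p=p(x)$ and $V=V(p,\nu(x))$. Then $\dim L(x)=k-2$ and $V+L(x)=V$. Furthermore $q+L(x)\subset F$ for $q=p$ and for every $q\in F$ with $(p,q)\subset V$.*

LEMMA 9. *A component of $U$ which contains a ruled point is planar.*

We first deduce the theorem from these statements.

Let $W$ be a component without ruled points, and put $u=d-d_0$. If $u=0$ on $W$, then $W$ is a component of $C^c$. The set $C^c$ is connected unless $C$ is a slab or a hyperplane, in which case $W$ is a half-space. In either case $W^c$ is convex.

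Otherwise let $W_1$ be a component of $W\cap\{u>0\}$. By Lemma 7, $H\le0$ almost everywhere on $W_1$, so $u$ is locally concave there. Also $u=0$ on $\partial W_1$. By Lemma A1(ii), $W_1$ is convex. Suppose that $z\in W\cap\partial W_1$. Near $z$ the function $u$ is nonnegative and semiconcave, and $u(z)=0$. Hence $u(y)=O(|y-z|^2)$. But concavity makes $u$ grow at least linearly along a segment from $z$ into $W_1$. So no such $z$ exists, and $W=W_1$. With Lemma 9 we have shown:

(3.1) *Every component of the complement of a tame set is convex, or has a convex complement, or is planar.*

This settles the case of connected $U$. Suppose now that $U$ has at least two components. We show that all of them are planar.

Let $W$ be a convex component which is not planar. Then $W$ contains no affine subspace of dimension $k-2$. Choose $r>0$ such that $\{d>r\}$ meets $W$ and another component, and put $G=(F^r)^*$. This set is tame, and $K=G\cap W$ is closed and convex with nonempty interior. The shell $\{0<\operatorname{dist}(\cdot,K)<r\}$ misses $G$. It is homeomorphic to $K^c$ and hence connected. Let $W'$ be the component of $G^c$ which contains it.

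The set $K$ is a component of $W'^c$, and not the only one. So $W'^c$ is not convex, and $W'$ is not planar because $K$ is not. If $W'$ were convex, a hyperplane separating it from $K$ would contain $\partial K$, and $K$ would be a half-space. This contradicts (3.1). Thus every convex component is planar.

A nonempty open set with convex complement contains a half-space. Hence every component of $U$ contains an affine subspace of dimension $k-2$. If $W^c$ is convex, it contains another component and therefore such a subspace. So $W^c$ and $W$ are planar. This proves the theorem. □

PROOF OF LEMMA 7. Suppose that $H(x)$ has eigenvalues $a>0>-b$. The corresponding eigenvectors are orthogonal to $\nu(x)$, by Lemma A1(i). In the plane through $x$ which they span, the tame set $F^{d(x)}$ is given near $x$ by $as^2-bt^2+o(s^2+t^2)\le0$. Lemma 4 excludes this. □

PROOF OF LEMMA 8. We omit the argument $x$ from $\nu,H,L$, and let $g$ be the function describing $V$. Since $d(x)>d_0(x)$, the set $F$ meets $\{\nu\cdot(y-p)>0\}$. So $g\not\equiv0$. At $p$ we use the barriers $\varphi_\varepsilon$ of Lemma A1(i), and let $\varepsilon\to0$.

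Suppose that $\theta+g$ has a local maximum at $\xi_0$, with $\theta$ smooth and $\nabla\theta(\xi_0)\ne0$. Then $g(\xi_0)>0$, since $g\ge0$. By Lemma 5 and (2.6), $\tau\cdot H\tau\le0$ for all $\tau$ orthogonal to $\nu$ and $\nabla\theta(\xi_0)$. As $H\ge0$, these $\tau$ lie in $L$. Since $H\ne0$ and $H\nu=0$, we have $\dim L\le k-2$. Therefore

$$L=\{\nu,\nabla\theta(\xi_0)\}^\perp.\tag{3.2}$$

By (3.2) and Lemma A2, $g$ is $L$-invariant. This gives $V+L=V$, and also $q+L\subset F$ for every $q\in F$, $q\neq p$, with $(p,q)\subset V$.

The function $g$ is not constant. Otherwise (2.5) with $\theta=0$ and the second case of Lemma 5 would give $H\le0$. So Lemma A2 provides $\theta$ and $\xi_0$ as above, and $\dim L=k-2$.

We must still show that $p+L\subset F$. Take the corresponding $q$ and $\psi$ from (2.5), and let $\mu$ be the normal of $\psi$ at $q$. Then $\mu\perp L$ and $\mu\cdot(p-q)>0$, and $\mu$ is independent of $\nu$. Choose $w\perp\mu$ with $\nu\cdot w>0$.

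For small $t>0$, the segment $(q,p+tw]$ lies in $V$. Near $q$ this holds because $\psi>\psi(q)$ on the segment. Near $p$ the segment lies in $B(x,d(x))\subset V$. Its middle part is close to a compact part of $(p,q)\subset V$. Since $V+L=V$, we get $(q,p+tw+l]\subset V$ for every $l\in L$. Thus

$$p+tw+L\subset\Sigma:=V(q,\mu)\cap(p+\mu^\perp).$$

Suppose that $p+l\notin F$ for some $l\in L$. Since $(q,p+l)\subset V$, we have $p+l\in\Sigma$. The component of $\Sigma$ containing this point contains $p+tw+l$ for small $t$, and hence all of $p+tw+L$. By Lemma 6 it is convex, and so it is $L$-invariant. It then contains $p$, which is impossible because $p\in F$. □

PROOF OF LEMMA 9. Let $x_1$ be a ruled point of the component $W$, and put $L=L(x_1)$. Let $\Gamma$ be the set of $x\in W$ such that $B(x,d(x))+L\subset U$ and $p+L\subset F$ for some point $p$ of $F$ nearest to $x$. This set is closed in $W$, and it contains $x_1$ by Lemma 8.

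*Step 1: a sufficient condition for openness.* Let $x_0\in\Gamma$, with nearest point $p_0$ as in the definition. Put

$$r=d(x_0),\qquad\nu_0=(x_0-p_0)/r,\qquad h(y)=\nu_0\cdot(y-p_0).$$

Then $\nu_0\perp L$ and $d=r$ on $x_0+L$. For $0<\varepsilon<r/2$ let $N_\varepsilon=B(x_0,\varepsilon)+L$.

Consider a ruled $x\in N_\varepsilon$ with $L(x)\ne L$. Write $p=p(x)$, $\nu=\nu(x)$ and $\rho=d(x)$, so that $|\rho-r|<\varepsilon$. The flat $p+L(x)\subset F$ misses $B(x_0,r)+L$, and $p_0+L\subset F$ misses $B(x,\rho)+L(x)$. In particular $L+L(x)\ne\mathbb R^k$. Hence $L+L(x)=e^\perp$ for a unit vector $e$ with $e\cdot\nu_0\ge0$. With $s=e\cdot(x-x_0)\in(-\varepsilon,\varepsilon)$, the two disjointness relations give

$$|\rho\,e\cdot\nu-s|\ge r,\qquad s+r\,e\cdot\nu_0\ge\rho.\tag{3.3}$$

If $\rho\,e\cdot\nu-s\ge r$, adding the inequalities gives $e=\nu=\nu_0$ and equality in both. Then $d(x)=h(x)$. In the other case we call $x$ *opposite*, and (3.3) gives

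$$|\nu+\nu_0|\le|\nu+e|+|\nu_0-e|\le4\sqrt{\varepsilon/r}.\tag{3.4}$$

Suppose that some $N_\varepsilon$ contains no opposite point. Each of its regular points then has $H(x)\le0$, or is ruled with $L(x)=L$, or satisfies $d(x)=h(x)$ or $d(x)=d_0(x)$. The functions $h$ and $d_0$ are convex and $L$-invariant, the latter because $p_0+L\subset C$. Hessians agree almost everywhere on coincidence sets. Hence, for $l\in L$, we have $l\cdot Hl\le0$ almost everywhere on $N_\varepsilon$.

So $d$ is concave and positive on every line in $N_\varepsilon$ parallel to $L$, and is therefore constant on it. It follows that the regular points of $N_\varepsilon$ belong to $\Gamma$. They are dense, so $x_0$ is an interior point of $\Gamma$.

*Step 2: the other points of $\Gamma$.* Suppose that $x_0\in\Gamma$ is not interior. We claim that

$$\{0<h<2r\}\subset U,\qquad 2r\in\overline{h(F)},\tag{3.5}$$

$$\{h=0\}\subset F.\tag{3.6}$$

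By Step 1, every $N_\varepsilon$ contains an opposite point $x$. Choose $l\in L$ with $|x-x_0-l|<\varepsilon$, and put $q=p_0+l\in F$. By (3.4), $p-q\to2r\nu_0$ as $\varepsilon\to0$. This gives the second part of (3.5).

Fix $0<t<r$ and let $B_t=B(q+t\nu_0,t)$. The midpoints between $q+2r\nu_0$ and the points of $\bar B_t$ form a compact subset of $B(x_0+l,r)$. Hence, for small $\varepsilon$ and every $y\in\bar B_t$, the midpoint of $[p,y]$ lies in both $B(x_0+l,r)$ and $B(x,\rho)$. Consequently $B_t$ and $(p,q)$ lie in $V(p,\nu)$. Lemma 8 yields

$$B_t+L(x)\subset U,\qquad q+L(x)\subset F.$$

In particular $\nu_0\perp L(x)$, so $L+L(x)=\nu_0^\perp$. The convex sets $B_t+L$ and $B_t+L(x)$ both lie in $V(q,\nu_0)$. By Lemma 6, $V(q,\nu_0)$ contains every hyperplane $\{h=c\}$ with $0<c<2t$. Letting $t\to r$ proves (3.5).

For (3.6), keep one such $x$ and consider the flat $E=q+\frac r2\nu_0+L(x)$. Each $y\in E$ has the unique nearest point $y-\frac r2\nu_0$. Suppose that $y\in E\cap\Gamma$ is not interior to $\Gamma$. Then (3.5), applied to $y$, gives $r\in\overline{h(F)}$, which is false. So $E\cap\Gamma$ is open and closed in $E$. It contains $q+\frac r2\nu_0$, and hence all of $E$. Thus $q+L(x)+L\subset F$, which is (3.6).

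*Step 3: conclusion.* Every noninterior point of $\Gamma$ lies in a *collar* $\{0<h\le r\}\subset W$, with $h,r$ as in Step 2. By (3.6), $W\subset\{h>0\}$. By (3.5), the hyperplane $\{h'=0\}$ of any other collar is parallel to $\{h=0\}$ and bounds $W$ from the other side. So there are at most two collars. On a collar $d=h$, while $d\le|h|$ everywhere. Hence $H\le0$ at its regular points, and $x_1$ lies in no collar.

Let $W_0$ be $W$ with the collars removed. If there are any, then $W_0=W\cap\{r<h<b\}$ for some $b\le\infty$. The set $W$ contains a slab around $\{h=r\}$, and one around $\{h=b\}$ if $b<\infty$. Truncating the coordinate $h$ along a path in $W$ therefore shows that $W_0$ is connected.

Now $\Gamma\cap W_0$ is nonempty, open and closed in $W_0$. So $W_0\subset\Gamma$ and $W_0+L\subset W$. The collars are $L$-invariant as well, and hence $W+L=W$. □

**4. Proof of Theorem 2.** We reduce both parts to Lemma 3 by an explicit construction.

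LEMMA 10. *Let $F\subset\mathbb R^2$ be compact and not convex. There is a finite composition $\Psi$ of dilations and erosions by segments and discs such that some projection of $\Psi F$ onto a line is not an interval.*

PROOF. For compact $G$ let $\ell_G(s)$ be the length of the longest vertical segment in $G$ with first coordinate $s$. For $c>0$, the projection of $G\ominus[0,ce_2]$ onto the first axis is $\{\ell_G\ge c\}$. So it suffices to find affine coordinates, a dilation $G$ of $F$ and $s_1<s_2<s_3$ with

$$\ell_G(s_2)<\min\{\ell_G(s_1),\ell_G(s_3)\}.\tag{4.1}$$

Let $C$ be the convex hull of $F$, and suppose first that $\partial C\not\subset F$. The extreme points of $C$ belong to $F$, so some supporting line meets $F$ in a set with a gap. Dilate by a transversal segment. We may then assume that $F\subset\{0\le t\le1\}$, that $F$ touches both bounding lines, and that it has a gap of length $4$ on the upper one.

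Dilate by a horizontal segment of length $3$. The gap now has length $1$, and the set contains a segment of length $3$ on the lower line. After a shear, the gap lies above this segment. Finally dilate by $[0,e_2]$ to obtain $G$. Then $\ell_G=2$ at the two ends of the gap and $\ell_G<2$ between them.

Suppose next that $\partial C\subset F$. Take $G=F^\varepsilon$ with $\varepsilon$ so small that $C\not\subset G$, and put $D=C^\varepsilon$. Then $O=D\setminus G=\operatorname{int}C\setminus G$ is nonempty and open, and $O^\varepsilon\subset D$. Let $(a,b)$ be a component of its projection onto the first axis. We have $\ell_G\le\ell_D-\varepsilon$ on $(a,b)$, and $\ell_G=\ell_D$ at $a$ and $b$. The function $\ell_D$ is continuous on $[a,b]$. So (4.1) holds with $s_1=a$, $s_3=b$ and $s_2$ close to an endpoint at which $\ell_D$ is smaller. □

A projection of a compact set is a limit of its images under invertible linear maps. Projections therefore preserve $\prec$ between compact sets. Lemmas 3 and 10, applied to plane sections, show that every compact tame set is convex.

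If $A$ is bounded and admissible, this applies to $\bar A$. It also applies to the sets $((\overline{A^c})^\varepsilon)^*$, which increase to $\operatorname{int}A$ as $\varepsilon\downarrow0$. Convex compact sets are admissible, by the example of Bolthausen and Götze or by Lemma 11 below. This proves (i).

For (ii), choose a plane $\Pi$ such that $F\cap\Pi$ is not convex, and take $\Psi$ and the projection from Lemma 10. Let $J(r)$ be the projection of $\Psi(F^r\cap\Pi)$. All these operations commute with decreasing intersections of compact sets, so $J(r)\downarrow J(0)$ as $r\downarrow0$.

Fix a point $z$ in a gap of $J(0)$, and $r_0>0$ with $z\notin J(r_0)$. For $0\le r\le r_0$ let $\lambda(r)$ be the length of the gap of $J(r)$ containing $z$. This function is nonincreasing, and $\lambda(r_0)>0$. If $\eta\le r_0$, one of the points $r=0,\eta,\dots,(\lfloor r_0/\eta\rfloor-1)\eta$ satisfies

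$$\lambda(r)-\lambda(r+\eta)\le2\lambda(0)\eta/r_0 .$$

Suppose that $f\in\mathscr A$ and $1_F\le f\le1_{F^\eta}$. Lemma 2 gives in turn $F\prec F^\eta$, $F^r\prec F^{r+\eta}$ and $J(r)\prec J(r+\eta)$. Map the gap of $J(r)$ affinely onto $(-1,1)$. Lemma 3 applies with

$$\delta=\frac{5\lambda(0)}{r_0\lambda(r_0)}\,\eta$$

as soon as $\delta\le1$. This gives the lower bound for small $\eta$. For the remaining $\eta$ it follows from $\gamma\ge1/3$, which holds by Lemma 1(ii).

The upper bound is Theorem 3(i) below, applied to $f=\max\{1-\operatorname{dist}(\cdot,F)/\eta,0\}$. □

**5. Admissibility without convexity.** We now construct two families of examples. A set $F\subset\mathbb R^2$ is called a *lower set* if $F-te_2\subset F$ for all $t\ge0$.

THEOREM 3. (i) *If $f:\mathbb R^k\to\mathbb R$ is Lipschitz and has compact support, then*

$$\gamma(f)\le24k\operatorname{Lip}(f)\operatorname{diam}(\operatorname{supp}f).$$

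(ii) *Let $F\subset\mathbb R^2$ be a closed lower set whose indicator has variation at most $m$ on every line. Then $\gamma(1_F\circ M)\le2km$ for every affine $M:\mathbb R^k\to\mathbb R^2$.*

Part (ii) covers the polynomial subgraphs mentioned in Section 1. It also covers finite unions of closed intervals when $k=1$, so Theorem 2 fails in one dimension.

LEMMA 11. *Let a class of bounded Borel functions satisfy* (a2) *and be closed under $f\mapsto f_K^\pm$ for all compact convex $K=-K$. If its members have variation at most $v$ on every line, then it satisfies* (a3) *with $\gamma=2kv$.*

PROOF. A function of one variable with variation at most $v$ satisfies $\int(f_\varepsilon^+-f_\varepsilon^-)\,ds\le2\varepsilon v$. Hence, for $K=[-\varepsilon e_i,\varepsilon e_i]$, passing from $f$ to $f_K^\pm$ changes $\int f\,d\Phi$ by at most $\varepsilon v$. The sum of these $k$ segments contains the ball of radius $\varepsilon$. □

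PROOF OF THEOREM 3. (i) Put $\Lambda=\operatorname{Lip}(f)\operatorname{diam}(\operatorname{supp}f)$. We replace the Lipschitz condition by an affinely invariant one. Let $\mathscr B$ consist of the upper semicontinuous $u:\mathbb R^k\to[0,\Lambda]$ for which there is a convex set $C$, possibly empty, such that $u=0$ off $C$ and

$$u(x+\lambda(z-x))\ge u(x)-\Lambda\lambda,\qquad x\in\mathbb R^k,\ z\in C,\ 0\le\lambda\le1.\tag{5.1}$$

The positive and negative parts of $f$ belong to $\mathscr B$, with $C$ the convex hull of the support. The class $\mathscr B$ clearly satisfies (a2).

Let $y,y'\in K$ and $z+y'\in C$. By (5.1),

$$u\big(x+\lambda(z-x)+(1-\lambda)y+\lambda y'\big)\ge u(x+y)-\Lambda\lambda .$$

Taking the supremum over $y$ shows that $u_K^+\in\mathscr B$, with the set $C+K$. Taking $y'=y$ and the infimum shows that $u_K^-\in\mathscr B$, with the set $C\ominus K$.

Now restrict $u$ to a line. If the line meets $C$ in at most one point, the variation is at most $2\Lambda$. If it meets $C$ in an unbounded interval, letting $z\to\infty$ in (5.1) shows that $u$ is monotone. Otherwise parametrize the line so that the interval has endpoints $0$ and $1$. Letting $z\to1$ shows that $u(s)+2\Lambda s$ is nondecreasing on $[0,1/2]$. So the variation on $(-\infty,1/2]$ is at most $3\Lambda$, and the same holds on $[1/2,\infty)$.

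Suprema and infima commute with continuous nondecreasing maps. Therefore Lemma 11 applies, with $v=12\Lambda$, to the class of functions whose positive and negative parts lie in $\mathscr B$.

(ii) Let $G$ be any lower set whose indicator has variation at most $m$ on every line, and let $K\subset\mathbb R^2$ be compact and convex. We show that the lower set $G+K$ has the same property. We may assume $m\ge1$, so vertical lines need no argument. After a shear and translations, the line is the first axis and the origin is a highest point of $K$. Then $G\subset G+K$.

Let $(s,0)=(s',t)+y$ with $(s',t)\in G$ and $y\in K$. Then $t\ge0$, and for $0\le\lambda\le1$

$$(s'+\lambda(s-s'),0)=(s',\lambda t)+\lambda y\in G+K .$$

So every component of the trace of $G+K$ on the line contains a point of $G$. Hence the variation on this line has not increased.

Taking complements and reflecting gives the same conclusion for $G\ominus K$. Both operations preserve closedness. Finally $(1_G\circ M)_K^\pm=(1_G)^\pm_{M_0K}\circ M$, where $M_0$ is the linear part of $M$. Thus Lemma 11 applies to the class of all $1_G\circ M$ with $G$ closed. □

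REMARK. The subspace in Theorem 1 may depend on the component. In $\mathbb R^3$ put

$$A_0=\{x_1\le0\},\quad A_1=A_0\setminus\{|x_1+10|<1,\ x_2<0\},\quad A_2=A_0\cup\{|x_1-10|\le1,\ x_3\le0\}.$$

Let $A=A_1\cup(A_2\setminus A_0)$, a half-space with a slit together with a plate. This set is not planar.

Let $\Psi$ be a composition of dilations and erosions by centered compact convex sets. By subdividing, we may assume that these sets lie in $\{|x_1|\le1\}$. Write $\Psi A_0=\{x_1\le c\}$. As long as the slit and the plate both survive, they lie in $\{|x_1+10|<1-c\}$ and $\{|x_1-10|\le1+c\}$, respectively. They are then too far apart for one step to involve both. Once one of them has vanished, the image of $A$ equals that of $A_1$ or $A_2$. By induction,

$$1_{\Psi A}=1_{\Psi A_1}+1_{\Psi A_2}-1_{\Psi A_0}.$$

By the proof of (ii), the right side has variation at most $7$ on every line. Lemma 11, applied to the functions $1_{\Psi A}\circ M$, shows that $A$ is admissible.

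## APPENDIX

We collect here the facts on distance functions and semicontinuous functions used above. They are essentially known; for Lemma A1 compare Armitage and Kuran (1985) and Hörmander (1994), Section 2.1.

Let $F$ be any nonempty closed set in a Euclidean space, and let $d$ be the distance from $F$. Since $d^2-|x|^2$ is concave, $d$ is locally semiconcave off $F$, that is, locally a concave function plus a quadratic.

By Alexandrov's theorem, a convex or semiconcave function has a second order Taylor expansion almost everywhere. The resulting Hessian is the density of the absolutely continuous part of the distributional Hessian [Evans and Gariepy (1992), Sections 6.3 and 6.4]. For a semiconcave function the singular part is nonpositive. So if $l\cdot Hl\le0$ almost everywhere on an open subset of $F^c$, then $d$ is concave on the segments parallel to $l$ in that subset. Also, two such functions have equal Hessians at almost every point where they coincide, as one sees at density points.

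LEMMA A1. (i) *Let $x\notin F$ be regular, with gradient $\nu$ and Hessian $H$. Its unique nearest point is $p=x-d(x)\nu$, and $H\nu=0$. For every $\varepsilon>0$,*

$$\varphi_\varepsilon(y)=\nu\cdot(y-p)+\tfrac12(y-p)\cdot H(y-p)-\varepsilon|y-p|^2$$

*has a strict local maximum on $F$ at $p$.*

(ii) *Let $W$ be open and connected. Suppose that $u$ is continuous on $\bar W$, positive and locally concave on $W$, and zero on $\partial W$. Then $W$ is convex.*

(iii) *If a component of $F^c$ is not convex, there are $z\in F$ and a quadratic polynomial $\theta$ with a strict local maximum $\theta(z)=0$ on $F$, such that $\nabla\theta(z)\ne0$ and $\theta_{\tau\tau}>0$ for some $\tau\perp\nabla\theta(z)$.*

PROOF. (i) If $p$ is a nearest point, the function $|\cdot-p|-d$ is nonnegative and vanishes on $[p,x]$. Its gradient at $x$ is zero, which identifies $p$. Its Hessian at $x$ is nonnegative and vanishes in the direction $\nu$, so $H\nu=0$. For $y\in F$ we have $d(x+y-p)\le d(x)$, and Taylor expansion gives the last assertion.

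(ii) The set of pairs $(x,y)\in W\times W$ with $[x,y]\subset W$ is nonempty and open. It is also closed in $W\times W$, because $u\ge\min\{u(x),u(y)\}$ on such a segment.

(iii) By (ii), $d$ is not locally concave on that component. So $H$ has a positive eigenvalue at some regular point. Take $\tau$ to be a corresponding eigenvector, and $\theta=\varphi_\varepsilon$ with small $\varepsilon$. □

LEMMA A2. *Let $g$ be upper semicontinuous and locally bounded on a Euclidean space, and let $g(\xi_1+l)<g(\xi_1)$. There is a smooth $\theta$ such that $\theta+g$ has a local maximum at a point where $\theta_l\ne0$.*

PROOF. Write $\xi=\xi_1+sl+\xi'$ with $\xi'\perp l$, and put $\theta(\xi)=-a^{-1}e^{-as}-j|\xi'|^2$. Fix $a$ so large that $\theta+g$ is greater at $\xi_1$ than at $\xi_1\pm l$. Maximize $\theta+g$ on the cylinder $|s|\le1$, $|\xi'|\le1$. As $j\to\infty$, the maximum points approach the axis. By upper semicontinuity they cannot accumulate at $\xi_1\pm l$. So they are interior for large $j$, and $\theta_l=e^{-as}\ne0$ there. □
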